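\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Noisy Chinampas and the Baxter--Guttmann Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a path of neurons with threshold two under random noise of level $q$. The neurons that stay silent form a directed percolation cluster. The probability that this cluster lasts exactly $N$ steps is a polynomial in $q$, whose coefficients are the correction terms of Baxter and Guttmann. Guessed formulas for these terms have been used since 1988 to extend percolation series. For noise on the vertices, on the edges, or on both, we prove that the generating function of each correction term is a rational function of one algebraic series, which has degree at most three and does not depend on the order. For noise on the edges, which is bond percolation on the directed square lattice, we prove the Baxter--Guttmann conjecture in the form given by Jensen and Guttmann: for $r\geq3$ and $N\geq\max(1,r-3)$, the $r$th correction term is a combination of Catalan numbers with the predicted shifts and the predicted bound on the degree. For noise on the vertices, we obtain a similar formula in ternary numbers for large $N$, with an unspecified finite range of shifts, and we find its leading term at every order.
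\end{abstract}

\section{Introduction}

A neuron that fires when two signals reach it together turns a few external stimuli into a time-locked pattern of activity, called a polychrony group \cite{Izh}. Dolores-Cuenca et al.\ \cite{chin} described these patterns on a path and called the connected, non-redundant cascades chinampas. Their first question was whether a prescribed vertex fires at a prescribed time, and they proposed adding noise to the theory. With noise of level $q$, the answer is a probability. Its expansion in $q$ begins with the smallest sets of stimuli, and the later terms account for branching, overlapping and redundant cascades. We address two questions:

\begin{itemize}
\item Can each term of the expansion be found in closed form, as a function of time?
\item How complicated is the closed form of the $r$th term?
\end{itemize}

These questions have a history in statistical mechanics. Let $P_N$ be the probability that the origin of the directed square lattice is connected to the $N$th row, when each bond is closed with probability $q$. The \textbf{correction terms} $d_{N,r}$ are defined by
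\begin{equation}\label{eq:d}
P_N-P_{N+1}=q^N\sum_{r\geq1}d_{N,r}\,q^r .
\end{equation}
Baxter and Guttmann \cite{BG} observed that the first twelve correction terms can be written with the Catalan numbers $c_N=\frac1{N+1}\binom{2N}N$. They used these guesses to extend the series for the percolation probability. Jensen and Guttmann \cite[Equation (12)]{JG} reached $r=15$ and gave the general form
\begin{equation}\label{eq:BG}
d_{N,r}=\sum_{k=1}^{\lfloor (r-1)/2\rfloor}\mathsf A_{r,k}\binom{N-m_k}{k}c_{N-m_k}+\sum_{j=1}^{2r-4}\mathsf B_{r,j}\,c_{N-r+2+j},
\end{equation}
where $r\geq3$, $m_k=\max(0,r-4-2k)$, and all Catalan numbers have nonnegative index. We refer to this as the \textbf{Baxter--Guttmann conjecture}. For site percolation, Onody and Neves \cite{ON} identified $d_{N,1}$ as a ternary number, and formulas for $r\leq6$ were guessed in \cite{JG}.

The closest rigorous work is that of Bousquet-M\'elou \cite{BM}, who proved the formulas for $r=1,2$ in both models by counting directed animals. Inui and Katori \cite{IK} treated the lowest orders of the bond problem with ballot numbers. We know of no earlier proof, for general $r$, that the correction terms have algebraic generating functions.

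Section \ref{sec:noise} gives the dictionary between noisy paths and percolation. In Section \ref{sec:fill}, we reduce the dynamics to a signed walk on the width of the cluster. Section \ref{sec:alg} solves this walk and proves algebraicity at all orders (Theorem \ref{thm:alg}). Section \ref{sec:site} treats site percolation (Theorem \ref{thm:site}). In Section \ref{sec:bond}, we prove \eqref{eq:BG} for all $r\geq3$ and $N\geq\max(1,r-3)$ (Theorem \ref{thm:bond}). Each end of the range of $j$ comes from a separate cancellation.

We use three classical ideas: the projection identity of Zwanzig \cite{Zw}, the description of a cluster by its left and right ends \cite{Dur}, and the kernel method \cite{BF}. All series are formal, and $O(q^n)$ means divisibility by $q^n$.

\section{Noisy Signal Flow Graphs}\label{sec:noise}

The \textbf{base diagram} of the infinite path has vertices $(i,t)$ with $i\in\ZZ$ and $t\geq0$. The inputs of $(i,t)$ are $(i,t-1)$ and $(i-1,t-1)$. Given row $t-1$, the vertices of row $t$ follow these rules independently:

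\begin{itemize}
\item A vertex with two activated inputs is activated.
\item A vertex with exactly one activated input is activated with probability $a$.
\item A vertex with no activated input is activated with probability $b$.
\end{itemize}

In the language of \cite{chin}, the first rule produces secondary vertices and the other two produce primary vertices. This is the automaton of Domany and Kinzel \cite{DK}. Throughout, $a$ and $b$ are polynomials in $\QQ[q]$ with
\[
a=\alpha q+O(q^2),\qquad b=\beta q+O(q^2),\qquad \gamma=\alpha-\beta .
\]
Under \textbf{vertex noise}, each vertex is stimulated with probability $q$. Under \textbf{edge noise}, each edge carries a spurious signal with probability $q$.

A vertex that is not activated is \textbf{silent}. Let $A_t$ be the silent set of row $t$, and let $\tau$ be the first time at which it is empty. We write $\PP_w$ when $A_0=[1,w]$, and we put $P_N=\PP_1(\tau\geq N)$. For the noises of Table \ref{tab}, a vertex is silent exactly when a directed path from $A_0$ reaches it without meeting noise. Thus $P_N$ is the percolation probability of the introduction, with the origin in the first row.

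\begin{table}[h]
\centering
\caption{Noisy paths and percolation on the directed square lattice.}\label{tab}
\begin{tabular}{lllll}
\hline
\textbf{Noise}&\textbf{Percolation}&$a$&$b$&$(\alpha,\beta,\gamma)$\\
\hline
Vertices&Site&$q$&$q$&$(1,1,0)$\\
Edges&Bond&$q$&$q^2$&$(1,0,1)$\\
Both&Site--bond&$2q-q^2$&$q+q^2-q^3$&$(2,1,1)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Suppose instead that the whole path is silent at time zero. Reversing directed paths shows that a given vertex fires at time $N\geq1$ with probability $1-(1-q)P_N$ under vertex noise, and $1-P_{N+1}$ under edge noise. The correction terms therefore describe how the firing probability changes with time.
\end{remark}

We define $d_{N,r}$ by \eqref{eq:d} for all $a$ and $b$, and we set
\[
D(z,q)=\sum_{N\geq1}z^Nq^{-N-1}\,\PP_1(\tau=N)=\sum_{r\geq1}D_r(z)q^{r-1},
\qquad D_r(z)=\sum_{N\geq1}d_{N,r}z^N .
\]

\begin{example}
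Under vertex noise, $d_{N,1}=1,3,12,55,\dots$ counts the clusters with $N$ rows, each of which is an interval \cite{BM}. Turned upside down, such a cluster is the set of secondary vertices produced by $N+1$ stimuli. It gives a chinampa unless every row is a single vertex.
\end{example}

\section{Filling the Silent Set}\label{sec:fill}

A \textbf{run} of a finite set $A\subset\ZZ$ is a maximal interval contained in $A$. We write $\rho(A)$ for the number of runs. The \textbf{hull} of $A$ is the smallest interval containing it, and the \textbf{width} is the size of the hull. The empty set is an interval of width zero. Let $W_t$ be the width of $A_t$. To \textbf{fill} a set is to replace it by its hull.

Let $T$ be the transition matrix of the silent set, let $\Pi$ be the matrix of filling, and put $Q=I-\Pi$. For $k,w\geq1$ and $w'\geq0$, let $K_k(w,w')$ be the sum of the entries of $(TQ)^{k-1}T$ from $[1,w]$ to the sets of width $w'$. Equivalently,
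\begin{equation}\label{eq:K}
K_k(w,w')=\sum_{J\subset\{1,\dots,k-1\}}(-1)^{|J|}\,\PP^J_w(W_k=w'),
\end{equation}
where under $\PP^J_w$ the silent set is filled at the times in $J$. This vanishes for $w'>w+k$.

The identity $T^n\Pi=\sum_{k=1}^n(TQ)^{k-1}T\Pi\,T^{n-k}\Pi$ gives, for $n\geq1$,
\begin{equation}\label{eq:renew}
\PP_w(W_n=w'')=\sum_{k=1}^n\sum_{w'\geq0}K_k(w,w')\,\PP_{w'}(W_{n-k}=w'').
\end{equation}
Taking $w''=0$ and subtracting consecutive values of $n$, we obtain
\begin{equation}\label{eq:renewtau}
\PP_w(\tau=n)=K_n(w,0)+\sum_{k<n}\sum_{w'\geq1}K_k(w,w')\,\PP_{w'}(\tau=n-k).
\end{equation}
Therefore, with $L(w,w')=\sum_{k\geq1}z^kq^{w'-w-k}K_k(w,w')$, we have
\begin{equation}\label{eq:DL}
D=\sum_{m\geq0}\ \sum_{w_1,\dots,w_m\geq1}L(1,w_1)L(w_1,w_2)\cdots L(w_m,0).
\end{equation}

\begin{lemma}\label{lem:rational}
We have $q^{w'-w-k}K_k(w,w')=O(q^{k-1})$. For fixed $k$ and $w'$,
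\[
\sum_{w\geq1}v^wq^{w'-w-k}K_k(w,w')\in\QQ[v,(1-\beta v)^{-1}][[q]].
\]
\end{lemma}

\begin{proof}
The rows of $Q$ indexed by intervals vanish. Hence $K_k(w,w')$ is a signed sum of the probabilities of \textbf{histories}
\[
B_0=[1,w],\ A_1,\ B_1,\ \dots,\ A_{k-1},\ B_{k-1},\ A_k .
\]
Here $A_i$ follows from $B_{i-1}$ by one step, and $A_k$ has width $w'$. For $1\leq i<k$, the set $A_i$ is not an interval, and $B_i$ is either $A_i$ or its hull.

Exactly $|B|+\rho(B)$ vertices have an input in $B$. Each of them that is activated contributes a factor $a$ or $b$, so $T(B,A)=O(q^{|B|+\rho(B)-|A|})$. A history thus has probability $O(q^{w-w'+k+e})$, where its \textbf{excess} is
\[
e=w'-|A_k|+\sum_{i=1}^{k-1}\bigl(|B_i\setminus A_i|+\rho(B_i)-1\bigr).
\]
Each summand is at least one, which proves the first claim.

Now fix $k,w',e$. Every set of the history has at most $e+1$ runs. Divide $[1,w+k]$ into maximal blocks of consecutive positions that belong to the same sets of the history. The number of blocks is bounded. Call a block long if it has more than $k+e+w'$ positions.

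A long block lies in $B_0$, misses every $B_i\setminus A_i$, and misses the hull of $A_k$. If it misses $B_{i-1}$, then it misses $A_i$. So for some $0\leq i<k$, it lies in all the sets up to $B_i$ and in no later set. Inserting one position into this block increases $w$ by one, multiplies the probability by $b(1-b)^i$, and preserves $e$, $w'$ and the sign.

The histories therefore fall into finitely many families, in each of which the long blocks vary freely in length. A family contributes $q^e$ times a polynomial in $v$ and $q$, times factors $\bigl(1-v(b/q)(1-b)^i\bigr)^{-1}$. These factors lie in the stated ring.
\end{proof}

Next, we separate the two ends. The \textbf{left process} starts from the silent set $[1,\infty)$, and the \textbf{right process} starts from $(-\infty,w]$. Filling replaces their silent sets by half-lines. Let $l_t$ be the minimum of the first and $r_t$ the maximum of the second. Run them independently, and put $W^*_t=r_t-l_t+1\in\ZZ$. Define $\kappa_k(w-w')$ by \eqref{eq:K} with $W^*$ in place of $W$. It is a polynomial in $a$ and $b$ that depends only on $k$ and $w-w'$. Equation \eqref{eq:renew} holds for $W^*$ and $\kappa$, with $w'$ ranging over $\ZZ$, by the same matrix identity.

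\begin{lemma}\label{lem:ends}
If $w\geq1$ and $w'>k$, then $K_k(w,w')=\kappa_k(w-w')$.
\end{lemma}

\begin{proof}
We may assume $0<a,b<1$. Fix $J$, and fix $l,r$ with $r-l+1=w'$. We may assume $1\leq l\leq r-k\leq w$, since otherwise the events below are empty. Drive the finite, left and right processes by the same independent uniform variables, one at each vertex. Consider the regions
\[
\{(i,t):i\leq l\},\qquad\{(i,t):i-t\geq r-k\}.
\]
They are disjoint for $t\geq1$, and each contains the inputs of its vertices.

At time zero, the finite process agrees with the left process on the first region and with the right process on the second. Steps preserve this agreement. So does filling, provided that both regions contain a silent vertex. In each process, the minimum and the quantity $t-\text{maximum}$ never decrease. Induction on $t$ therefore gives
\[
\{\min A_k=l,\ \max A_k=r\}=\{l_k=l\}\cap\{r_k=r\}.
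\]
The two events on the right depend on disjoint regions, so they are independent. Summing over $l$ and $J$ gives the result.
\end{proof}

We define the \textbf{kernel}
\[
\kappa(v,z)=\sum_{k\geq1}z^k\sum_{j\geq-k}q^{-j-k}\kappa_k(j)\,v^j .
\]
Taking $w'=k+1$ in the two lemmas shows that
\begin{equation}\label{eq:kappa}
[z^k]\,\kappa\in v^{-k}q^{k-1}\,\QQ[v,(1-\beta v)^{-1}][[q]].
\end{equation}

\begin{example}\label{ex:zero}
Modulo $q$, only the histories with $k=1$ and with $A_1$ an interval remain. Removing $i\geq1$ vertices from one end of $[1,w+1]$ has weight $\alpha\beta^{i-1}$. Hence, for $w'\geq1$,
\[
L(w,w')\equiv z\,[v^{w+1-w'}]\Bigl(\frac{1+\gamma v}{1-\beta v}\Bigr)^2,\qquad L(w,0)\equiv z\alpha^2\beta^{w-1}.
\]
In particular, $\kappa\equiv z/\zeta_0(v)$, where
\[
\zeta_0(v)=\frac{v(1-\beta v)^2}{(1+\gamma v)^2}.
\]
\end{example}

\section{Algebraic Description of the Correction Terms}\label{sec:alg}

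A row vector $(h(w))_{w\geq1}$ of power series in $q$ is \textbf{null} if it has finite support modulo every power of $q$. We write $\ee_w$ for the basis vectors.

\begin{lemma}\label{lem:elim}
Let $\mathcal B$ be a commutative ring, and let $(L'(w,w'))_{w,w'\geq1}$ be a matrix over $\mathcal B[[q]]$. Suppose that every $L'(w,w+1)$ is a unit and that $L'(w,w+j)=O(q^{j-1})$ for $j\geq1$. For every null vector $\sigma$, there are a unique null vector $h$ and a unique scalar $\lambda$ with
\[
\sigma+h(I-L')=\lambda\ee_1 .
\]
\end{lemma}

\begin{proof}
The map $(\lambda,h)\mapsto\lambda\ee_1-h(I-L')$ takes values in the null vectors. Modulo $q$, it is a triangular map of finitely supported vectors with units on the diagonal, so it is bijective. We then solve uniquely for one power of $q$ at a time.
\end{proof}

Put $\RR=\QQ[v,(1-\beta v)^{-1},(1+\gamma v)^{-1}]$. Let $u=z+\cdots$ be the power series with $\zeta_0(u)=z$. It is algebraic of degree at most three.

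\begin{theorem}[Algebraicity at all orders]\label{thm:alg}
There are $\eta,\delta\in\RR[[q]]$ such that, with $\zeta=\zeta_0\,(1+q\eta)$,
\[
D\bigl(\zeta(v,q),q\bigr)=\delta(v,q),\qquad \delta=\frac{\alpha^2v}{1-\beta v}+O(q).
\]
Consequently, every $D_r(z)$ is a rational function of $u$ with rational coefficients.
\end{theorem}

\begin{proof}
By \eqref{eq:kappa} and Example \ref{ex:zero}, the equation $\kappa(v,\zeta)=1$ determines $\zeta/v\in\RR[[q]]$ order by order, and $\zeta\equiv\zeta_0$ modulo $q$. Set $z=\zeta$, and work over $\RR[1/v][[q]]$. Let $E=(v^w)_{w\geq1}$ and $\sigma=E(I-L)$, where $L$ is restricted to positive widths.

The entries of $\sigma$ lie in our ring by Lemma \ref{lem:rational}. Modulo $q^n$, only $k\leq n$ contributes to $L$. Lemma \ref{lem:ends} then gives $\sigma(w')\equiv v^{w'}(1-\kappa)=0$ for $w'>n$, so $\sigma$ is null. Example \ref{ex:zero} gives $\sigma\equiv\zeta_0\ee_1$ modulo $q$.

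Take $h$ and $\lambda$ from Lemma \ref{lem:elim}. Then $h\equiv0$ and $\lambda\equiv\zeta_0$ modulo $q$, so $\lambda$ is a unit. The vector $g=(E+h)/\lambda$ satisfies $g=\ee_1+gL$.

Expand everything at $v=0$, modulo $q^n$. The entries of $g$ tend to zero $v$-adically, the entries of $L$ are divisible by $v$, and $L(w,w')=0$ for $w'>w+n$. We may therefore iterate the equation, and $gL^m\to0$. Thus $g=\sum_m\ee_1L^m$, and \eqref{eq:DL} becomes
\begin{equation}\label{eq:delta}
\delta:=D(\zeta,q)=\frac1\lambda\sum_{w\geq1}\bigl(v^w+h(w)\bigr)L(w,0).
\end{equation}
This lies in $\RR[1/v][[q]]$ by Lemma \ref{lem:rational}. It has no pole at $v=0$, so it lies in $\RR[[q]]$. Its value modulo $q$ comes from Example \ref{ex:zero}.

Finally, the equation $\zeta(V,q)=\zeta_0(u)$ has a unique solution $V=u+O(q)$. Solving it order by order requires only division by $\zeta_0'(u)$. Hence $V\in\QQ(u)[[q]]$, and
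\begin{equation}\label{eq:V}
D(z,q)=\delta\bigl(V(u,q),q\bigr).\qedhere
\end{equation}
\end{proof}

\begin{remark}
The proof computes each $D_r$ in finitely many steps. Only finitely many families of histories occur at a given order, and the elimination is triangular.
\end{remark}

\section{Ternary Sequences}\label{sec:site}

In this section, $a=b=q$. Then $\zeta_0=v(1-v)^2$, and $\RR$ consists of the Laurent polynomials in $1-v$. Let $f_N=\frac1{2N+1}\binom{3N}N$ be the ternary numbers.

\begin{lemma}\label{lem:eta}
We have $\eta(v,0)=2-2v^3/(1-v)^2$.
\end{lemma}

\begin{proof}
The term $k=1$ of the kernel is $z(1-q)^2/\zeta_0$. In a history with $k=2$ and excess one, $A_1$ has two runs and $A_2$ is an interval. If the gap has size one, filling it does not change the next step, and the filled and unfilled histories cancel.

Otherwise, the gap has size $j\geq2$, it is not filled, and one run, of length $i\geq1$, leaves no silent descendant. There are two choices for its side. Then $w-w'=i+j-2+s$, where $s$ is the sum of four free nonnegative losses: two at the ends in the first step, and two at the ends of the surviving run in the second. Thus
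\[
\kappa=\frac{z(1-q)^2}{v(1-v)^2}+\frac{2qz^2v}{(1-v)^6}+O(q^2),
\]
and we solve $\kappa=1$.
\end{proof}

\begin{theorem}\label{thm:site}
Consider site percolation on the directed square lattice, and fix $r\geq1$. There are an integer $j_r$ and rational constants such that, for all large $N$,
\[
d_{N,r}=\sum_{i=2}^{r-1}\mathsf C_{r,i}\binom Ni f_N+\sum_{|j|\leq j_r}(\mathsf A'_{r,j}+N\mathsf B'_{r,j})\,f_{N+j}.
\]
Moreover, as $N\to\infty$,
\[
d_{N,r}\sim\frac1{(r-1)!}\Bigl(-\frac{11N}6\Bigr)^{r-1}f_N .
\]
\end{theorem}

\begin{proof}
Lagrange inversion in Theorem \ref{thm:alg} gives
\begin{equation}\label{eq:lagrange}
d_{N,r}=\frac1N\sum_{i=0}^{r-1}\binom{-N}i[v^{N-1}]\frac{R_i(v)}{(1-v)^{2N}},\qquad R_i=[q^{r-1-i}]\,\eta^i\,\partial_v\delta\in\RR .
\end{equation}
Let $\mathcal S_i$ be the rational span of the sequences $N^lf_{N+j}$ with $0\leq l\leq i$ and $j\in\ZZ$. We identify sequences that agree for large $N$. Put $b_m(N)=\binom{3N+m}N$. Then
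\[
b_0=(2N+1)f_N,\quad b_1=(3N+1)f_N,\quad b_{-1}=\tfrac23b_0,
\]
and $b_{m+1}(N)=b_m(N)+b_{m+3}(N-1)$. Hence every $b_m$ lies in $\mathcal S_1$.

Since $[v^{N-1}](1-v)^{m-2N}=b_{1-m}(N-1)$, the term of \eqref{eq:lagrange} with index $i\geq1$ lies in $\mathcal S_i$. Since $R_0$ is the derivative of an element of $\RR$, the term with $i=0$ is a combination of the sequences
\[
\frac mN\binom{3N+m-1}{N-1}=b_m(N)-3b_{m+2}(N-1),
\]
so it lies in $\mathcal S_1$. For $i\geq2$, the recurrence $(2N+2)(2N+3)f_{N+1}=3(3N+1)(3N+2)f_N$ shows that $\binom Nif_N$ spans $\mathcal S_i/\mathcal S_{i-1}$. This proves the formula.

For $R\in\RR$, the quotient of $[v^{N-1}]R(v)(1-v)^{-2N}$ by $\binom{3N-2}{N-1}$ tends to $R(1/3)$, as one checks on the powers of $1-v$. Lemma \ref{lem:eta} gives $\eta(1/3,0)=11/6$. So the term $i=r-1$ dominates in \eqref{eq:lagrange}, and we compare it with the case $r=1$, where $d_{N,1}=f_N$.
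\end{proof}

For $r\geq3$, this gives $\mathsf C_{r,r-1}=(-11/6)^{r-1}$, in agreement with the values fitted for $r\leq6$ in \cite[Table IV]{JG}.

\section{Catalan Sequences}\label{sec:bond}

From now on, $a=q$ and $b=q^2$. Then
\[
z=\frac u{(1+u)^2},\qquad s:=\sqrt{1-4z}=\frac{1-u}{1+u},\qquad \zeta_0'(u)=\frac{1-u}{(1+u)^3}.
\]
By \eqref{eq:V}, the rational function $D_r$ can have poles only at $u=1$, $u=-1$ and $u=\infty$. We will bound the orders of these three poles.

\subsection{Moves and Thinnings}

We factor a step as $T=MH$. The \textbf{move} $M$ replaces each run $[i,j]$ by $[i+1,j]$ and then adds each of $i$ and $j+1$ independently with probability $1/(1+q)$. An end that is added is said to \textbf{advance}. This is a step of compact directed percolation \cite{DK}. The \textbf{thinning} $H$ deletes each element with probability $q^2$. The factorization holds because $(1-q^2)/(1+q)=1-q$.

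For $k\geq0$, let $\hat L_k(w,w')$ be $q^{w'-w-k}$ times the sum of the entries of $H(QT)^k$ from $[1,w]$ to the sets of width $w'$. Put $\hat L=\sum_kz^k\hat L_k$. A move sends intervals to intervals, so
\begin{equation}\label{eq:factor}
L(w,\cdot)=z'\bigl(\hat L(w-1,\cdot)+2\hat L(w,\cdot)+\hat L(w+1,\cdot)\bigr),\qquad z'=\frac z{(1+q)^2}.
\end{equation}
Here $\hat L(0,\cdot)=\ee_0$ and $\hat L(1,\cdot)=q\ee_0+(1-q^2)\ee_1$.

Let $\Lambda_k(w')=\sum_{w\geq1}v^w\hat L_k(w,w')$. Multiply \eqref{eq:factor} by $v^w$, sum over $w$, and apply Lemma \ref{lem:ends}. We find that $\Lambda_k(w')=v^{w'}\hat\kappa_k$ for $w'\geq k+2$, where $\hat\kappa_k$ does not depend on $w'$, and
\begin{equation}\label{eq:hatkappa}
\kappa=z'\,\frac{(1+v)^2}v\sum_{k\geq0}z^k\hat\kappa_k,\qquad \hat\kappa_0=\frac{(1-q^2)^2}{(1-qv)^2}.
\end{equation}

\begin{lemma}\label{lem:cancel}
Every $\Lambda_k(w')$ lies in $\QQ[v][[q]]$. We have $\hat L_0=I+O(q)$, and $\hat L_k=O(q^{k+1})$ for $k\geq1$. In addition:
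\begin{enumerate}
\item For $k\geq1$, $[q^{k+1}]\hat\kappa_k$ is divisible by $(1+v)^2$. For $k=1$, it equals $2v(1+v)^2$.
\item For $k\geq2$ and every $w'\geq0$, $[q^{k+1}]\Lambda_k(w')$ is divisible by $1+v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use histories $B_0,A_1,\dots,B_k,A_{k+1}$ as before, except that $A_1$ is a thinning of $B_0$. We also record the choices of the ends and the deletions. An end that does not advance costs $q$, and a deletion costs $q^2$. If there are $d$ deletions in total, the history contributes $\pm q^e(1+O(q))$ to $\hat L_k(w,w')$, where
\[
e=d+w'-|A_{k+1}|+\sum_{i=1}^k\bigl(|B_i\setminus A_i|+\rho(B_i)-1\bigr).
\]
A move lowers $|B|$ by at most $\rho(B)$, so $w\leq w'+e+k$. If $k\geq1$, then $d\geq1$, and so $e\geq k+1$. This proves the opening claims.

Let $k\geq1$ and $e=k+1$. The only deletion occurs in the first thinning, and it splits $B_0$ into two runs. The sets $A_1,\dots,A_k$ have two runs, and $A_{k+1}$ is an interval. No $A_i$ with $i<k$ is filled, since $A_{i+1}$ would then be an interval. The set $A_k$ can be filled only if its gap has size one. These filled histories cancel the unfilled histories in which both inner ends advance and close the gap. Thus $[q^{k+1}]\Lambda_k(w')$ counts, with weight $v^w$, the histories in which two runs stay separate until at least one disappears in the last move.

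For (1), take $w'$ large. A history is specified by the side of the run that disappears, its initial length, and the choices of the ends. The initial length of the other run is then determined by $w'$ and imposes no constraint. The last choices of its two ends are free, and each failure to advance increases $w$ by one. This gives the factor $(1+v)^2$. For $k=1$, the disappearing run is a single vertex, and the total is $2v^{w'+1}(1+v)^2$.

For (2), both runs survive the first move and the gap stays open. So at least one inner end does not advance in that move. Take the leftmost run with this property, and let $\ell\geq1$ be its length in $A_2$. Either it had length $\ell$ and its outer end advanced, or it had length $\ell+1$ and its outer end did not. Exchanging these possibilities preserves the rest of the history up to translation. It changes $w$ by one, which gives the factor $1+v$.
\end{proof}

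Solving $\kappa=1$ with \eqref{eq:hatkappa} now gives
\begin{equation}\label{eq:zeta2}
\zeta=\frac v{(1+v)^2}\Bigl(1+2(1-v)q+(3-4v-v^2)q^2+O(q^3)\Bigr).
\end{equation}

\subsection{The Two Finite Poles}

\begin{proposition}\label{prop:one}
The polar part of $D_r$ at $s=0$ contains only the powers $s^{1-2k}$ with $1\leq k\leq\lfloor(r-1)/2\rfloor$. If $r=2k+1\geq3$, the coefficient of $s^{1-2k}$ is $-2^{k+1}\binom{1/2}k$.
\end{proposition}

\begin{proof}
Put $y=(1-v)/(1+v)$. Both $\zeta$ and $\delta$ lie in $\QQ[[y,q]]$. By \eqref{eq:zeta2}, $1-4\zeta=(y-2q)^2-2q^2$ up to terms of total degree at least three. Expanding in $y$ about the critical point, we obtain
\[
1-4\zeta=\Psi^2-\mu(q),\qquad \Psi=y+O(q)\in\QQ[[y,q]],\qquad\mu=2q^2+O(q^3).
\]
Write $\delta=F_0(\Psi^2,q)+\Psi F_1(\Psi^2,q)$ with power series $F_0$ and $F_1$. Since $\delta\equiv v$ modulo $q$, we have $F_1(0,0)=-2$. At $v=V$ we have $\Psi^2=s^2+\mu$, so
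\[
D=F_0(s^2+\mu,q)+s\,(1+\mu/s^2)^{1/2}F_1(s^2+\mu,q).
\]
Both claims follow by extracting the coefficient of $q^{r-1}$.
\end{proof}

\begin{proposition}\label{prop:minus}
The pole of $D_r$ at $u=-1$ has order at most $\max(0,2r-7)$.
\end{proposition}

\begin{proof}
Put $\eps=1+v$ and work in $\QQ((\eps))[[q]]$. Give the monomial $q^n\eps^m$ the degree $2n+m$. Let $\mathcal W_d$ be the set of series whose monomials all have degree at least $d$. Thus $\mathcal W_0=\QQ[[\eps,q/\eps^2]]$. We first show that $\delta$ lies in
\[
\mathcal V=\QQ[[\eps,q]]+\mathcal W_5 .
\]

By Lemma \ref{lem:cancel}(1), $\eps^{-2k}\hat\kappa_k\in\mathcal W_4$ for $k\geq1$. Solving $\kappa=1$ for $z\eps^2$ by iteration, we get
\begin{equation}\label{eq:zetaeps}
\zeta\,\eps^2\in\frac{v(1-qv)^2}{(1-q)^2}+\mathcal W_4 .
\end{equation}
Set $z=\zeta$. Then $1/z'$ and all entries of $\hat L-I$ lie in $\mathcal W_2$.

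Let $g$ be the vector in the proof of Theorem \ref{thm:alg}. Put $G(w)=z'g(w)$ for $w\geq1$, and $G(0)=1/(1-q^2)$. Then $G(w)=cv^w+p(w)$ for $w\geq0$, where $c=z'/\lambda$ and $p$ is null. For $w\geq1$, put
\[
m(w)=G(w-1)+2G(w)+G(w+1)=c\,\eps^2v^{w-1}+n(w).
\]
The null vectors $n$ and $p$ determine each other:
\begin{equation}\label{eq:np}
n(w)=p(w-1)+2p(w)+p(w+1),\quad p(w)=\sum_{j>w}(-1)^{j-w-1}(j-w)\,n(j).
\end{equation}
By \eqref{eq:factor} and the choice of $G(0)$, the equations $g=\ee_1+gL$ and \eqref{eq:delta} read
\[
G(w')/z'=(m\hat L)(w')\quad(w'\geq1),\qquad \delta=G(1)-\frac q{1-q^2}+(m\hat L)(0).
\]
Define, for $w'\geq0$,
\[
\pi(w')=\frac{\eps^2}v\sum_{k\geq0}z^k\bigl(\Lambda_k(w')-\mathbf 1_{w'\geq1}v^{w'}\hat\kappa_k\bigr).
\]
Using $\kappa=1$ and $c=G(0)-p(0)$, we rewrite the two equations as
\begin{align}
n&=p/z'-c\,\pi-n(\hat L-I)\qquad\text{on positive widths},\label{eq:n}\\
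\delta&=\frac{v-q}{1-q^2}+p(1)-v\,p(0)+c\,\pi(0)+(n\hat L)(0).\label{eq:deltaeps}
\end{align}

Every term of $\pi$ lies in $\mathcal W_4$. The term $k=0$ lies in $\QQ[[\eps,q]]$. The term $k=1$ lies in $\mathcal V$ by \eqref{eq:zetaeps}. The terms with $k\geq2$ lie in $\mathcal W_5$ by Lemma \ref{lem:cancel}. Hence $\pi(w')\in\mathcal V\cap\mathcal W_4$.

Modulo a fixed power of $q$, the vectors $n$ and $p$ have finite support. If they are nonzero, let $d$ be the least degree that occurs in them. It is the same for both, by \eqref{eq:np}. Equation \eqref{eq:n} gives $d\geq\min(4,d+2)$, so $d\geq4$. Thus $n$, $p$ and $c-1$ lie in $\mathcal W_4$. Now \eqref{eq:n} gives $n\equiv-\pi$ modulo $\mathcal W_6$. So the entries of $n$, and then those of $p$, lie in $\mathcal V$. By \eqref{eq:deltaeps}, $\delta\in\mathcal V$.

It remains to change variables. The function $y=(-1/z)^{1/2}=(1+u)/\sqrt{-u}$ is a local coordinate at $u=-1$. By \eqref{eq:zetaeps}, the equation $\zeta(v,q)=z$ takes the form
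\[
y\in\frac{\eps(1-q)}{(1-qv)\sqrt{1-\eps}}+\mathcal W_5 .
\]
The formal implicit function theorem gives $\eps/y$ as a unit of $\QQ[[y,q/y^2]]$. By uniqueness, this solution is $\eps=1+V$, so substituting $V$ respects the sets $\mathcal W_d$. The displayed fraction is $\eps$ times a unit of $\QQ[[\eps,q]]$. Inverting it shows that $\eps$ is a power series in $y$ and $q$, up to terms of degree at least five. The same is then true of $D=\delta(V,q)$. Therefore, a monomial $q^{r-1}y^{-j}$ of $D$ with $j>0$ satisfies $2(r-1)-j\geq5$.
\end{proof}

\subsection{Dyck Paths and the Pole at Infinity}

Draw the vertex $(i,t)$ at the point $(X,t)$, where $X=2i-1-t$. The edges go from $(X,t)$ to $(X\pm1,t+1)$, and the initial interval occupies $X=1,3,\dots,2w-1$. Each edge is a diagonal of a unit square, and its \textbf{dual step} is the other diagonal. \textbf{Strip} $m$ consists of the edges between $X=m-1$ and $X=m$, up to a fixed final time. A strip is \textbf{clean} if it has no noisy edge.

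If a strip $m\in[1,2w]$ is clean, then all vertices with $X\in\{m-1,m\}$ stay silent. In that case, with or without fillings, the left end of the silent set depends only on the strips before $m$ and equals the end of the left process. The symmetric statement holds for the right end.

Let $Z$ be a new variable, and put
\[
\Delta_n(w)=\EE_w[Z^{n-W_n};W_n\geq1]-\EE_w[Z^{n-W^*_n}]\in\QQ[Z^{\pm1}][[q]].
\]
Consider the Dyck paths with $2w$ steps. Let $p_h(w)$ be the number of those with height at least $h$. For $h\geq1$, let $\nu_h(w)$ be their total number of steps from level $h-1$ to level $h$, and let $\nu_0(w)=c_w$.

\begin{lemma}\label{lem:dyck}
For $w\geq1$, the quantities $K_k(w,0)$, $K_k(w,w')-\kappa_k(w-w')$, $\kappa_k(w)$, $\PP_w(\tau=h)$ and $\Delta_n(w)$ are $O(q^{2w})$. For $n>2w$,
\begin{align*}
[q^{2w}]\,\PP_w(\tau=h)&=p_h(w)-p_{h+1}(w),\\
[q^{2w}]\,\Delta_n(w)&=\sum_{h\geq0}\bigl(\nu_{h+1}(w)-\nu_h(w)\bigr)Z^h .
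\end{align*}
\end{lemma}

\begin{proof}
Extinction requires a noisy edge in each of the strips $1,\dots,2w$. This bounds $K_k(w,0)$ and $\PP_w(\tau=h)$.

Let $\omega$ and $\omega'$ be independent noise configurations. Let $m$ be the first clean strip of $\omega$ in $[1,2w]$. Let $\omega''$ agree with $\omega$ on the strips up to $m$ and with $\omega'$ on the others. If there is no such $m$, put $\omega''=\omega$. Then $\omega''$ has the law of $\omega$. Run the left, right and finite processes in $\omega$, $\omega'$ and $\omega''$, respectively.

If $m$ exists and $\omega'$ has a clean strip in $[m,2w]$, then $W=W^*\geq1$. Otherwise, for some $0\leq k\leq2w$, the strips $1,\dots,k$ are noisy in $\omega$ and the strips $k+1,\dots,2w$ are noisy in $\omega'$. This requires $2w$ noisy edges, which proves the remaining bounds. The bound for $\kappa_k(w)$ is the case $w'=0$.

To find the leading coefficients, suppose that each of the strips $1,\dots,2w$ has at most one noisy edge and that the other strips have none. Let the final time be $n>2w$. Follow the dual steps of noisy edges to the right from $(0,0)$, as far as possible, and let $(m,h)$ be the last point. We claim that the \textbf{left retreat} $l_n-1$ equals $(m+h)/2$. We claim the same for the finite process unless $(m,h)=(2w,0)$.

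Indeed, consider the path that goes right from $(m-h+1,0)$ to $(m+1,h)$ and then goes left. Its edges in strip $m+1$ are not noisy, by maximality. Its other edges miss the dual path, which lies in $|t-h|\leq m-X$. So this path is silent and ends with $X+n=m+h+1$. It starts in the initial interval unless $(m,h)=(2w,0)$.

Conversely, a silent path that lasts until time $n$ cannot cross the dual path, so it must visit $X\geq m+1$. If it ends in $X\leq m$, then its last entry into this region is at a time $t\geq h+1$. Since $X+t$ never decreases, every silent path ends with $X+n\geq m+h+1$. This proves the claim.

If $(m,h)=(2w,0)$, the dual steps form a Dyck path that encloses the silent cluster. The vertex just before a highest peak is reached along a diagonal, so $\tau$ is the height of the Dyck path. This proves the first formula.

For the second formula, let $S$ contain one edge from each of the strips $1,\dots,2w$. Let $\ell_k$ be the left retreat caused by its edges in the strips up to $k$. Let $\ell'_k$ be the right retreat $w+n-r_n$ caused by its other edges. In the coupling, $\omega''$ is $S$ without its edge in strip $k+1$ if $k<2w$, and it is $S$ if $k=2w$. So $S$ contributes
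\begin{equation}\label{eq:S}
\Gamma(S)+\sum_{k=0}^{2w-1}Z^{\ell_k+\ell'_{k+1}-w}-\sum_{k=0}^{2w}Z^{\ell_k+\ell'_k-w}
\end{equation}
to $[q^{2w}]\Delta_n(w)$, where $\Gamma(S)$ is the value of $Z^{n-W_n}\mathbf 1_{W_n\geq1}$ in $S$.

Let the maximal dual paths from $(0,0)$ and from $(2w,0)$ stop at $X=m$ and $X=m'$. If $S$ is not a Dyck path, then they share no step, so $m\leq m'$. By the claim, $\ell_k=\ell_m$ for $k\geq m$, $\ell'_k=\ell'_{m'}$ for $k\leq m'$, and $\Gamma(S)=Z^{\ell_m+\ell'_{m'}-w}$. Hence \eqref{eq:S} telescopes to zero.

If $S$ is a Dyck path with levels $h_0,\dots,h_{2w}$, then $\Gamma(S)=0$, $\ell_k=(k+h_k)/2$ and $\ell'_k=(2w-k+h_k)/2$. So \eqref{eq:S} equals $\sum_kZ^{\min(h_k,h_{k+1})}-\sum_kZ^{h_k}$. Over all Dyck paths, there are $2\nu_{h+1}$ steps between the levels $h$ and $h+1$, and $\nu_h+\nu_{h+1}$ points at level $h$. The second formula follows.
\end{proof}

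We collect the leading coefficients in three series, where $k,w,w'\geq1$:
\begin{gather*}
\kappa^0=\sum_{k,w}\xi^wZ^k[q^{2w}]\kappa_k(w),\qquad
\phi=\sum_{k,w}\xi^wZ^k[q^{2w}]K_k(w,0),\\
\chi=\sum_{k,w,w'}\xi^wZ^{k-w'}[q^{2w}]\bigl(K_k(w,w')-\kappa_k(w-w')\bigr).
\end{gather*}
By Lemma \ref{lem:rational} and \eqref{eq:kappa}, every monomial $\xi^wZ^h$ in them has $h\leq(w+1)/2$. With $Y=\xi Z$ and $\theta=1/Z$, they therefore lie in $\QQ[Y][[\theta]]$.

\begin{lemma}\label{lem:omega}
In $\QQ[Y][[\theta]]$, the series $\phi-(1-\theta)(1-\chi)$ is divisible by $1-\kappa^0$.
\end{lemma}

\begin{proof}
Let
\[
F=\sum_{w\geq1}\sum_h\xi^wZ^h[q^{2w}]\PP_w(\tau=h),\qquad
\Delta=\sum_{w\geq1}\xi^w[q^{2w}]\Delta_{2w+1}(w).
\]
The coefficient of $q^{2w}$ in \eqref{eq:renewtau} gives $F=\phi+\kappa^0F$, by Lemma \ref{lem:dyck}.

Next, put $x_n(w')=\EE_{w'}[Z^{n-W_n^*}]=Z^{-w'}+O(q)$. Subtracting the two versions of \eqref{eq:renew} gives
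\begin{multline*}
\Delta_n(w)=\sum_{k=1}^nZ^k\Bigl(\sum_{w'\geq1}K_k(w,w')\Delta_{n-k}(w')-\sum_{w'\leq0}\kappa_k(w-w')x_{n-k}(w')\\
+\sum_{w'\geq1}\bigl(K_k(w,w')-\kappa_k(w-w')\bigr)x_{n-k}(w')\Bigr).
\end{multline*}
Take the coefficient of $q^{2w}$ for large $n$. Only $k\leq2w+1$ contributes, and only $w'=0$ contributes to the second sum. We obtain $\Delta=\kappa^0\Delta-\kappa^0+\chi$, that is, $1-\chi=(1-\kappa^0)(1-\Delta)$. Hence
\[
\phi-(1-\theta)(1-\chi)=(1-\kappa^0)\,\Omega,\qquad\Omega=F-(1-\theta)(1-\Delta).
\]

Write $\xi=y/(1+y)^2$. Then
\[
\sum_{w\geq0}p_h(w)\xi^w=\frac{(1-y^2)y^h}{1-y^{h+1}},\qquad\sum_{w\geq0}\nu_h(w)\xi^w=(1+y)y^h .
\]
The first formula is due to de Bruijn, Knuth and Rice \cite{dBKR}. The second follows by cutting a path at the marked step, which leaves $2h+1$ Dyck paths and $2h$ further steps. Consequently, $p_h(w)=\nu_h(w)-\nu_{h+1}(w)$ whenever $w\leq2h$. By Lemma \ref{lem:dyck}, the coefficient of $\xi^wZ^h$ in $\Omega$ vanishes for $1\leq w\leq2h$. So $\Omega\in\QQ[Y][[\theta]]$.
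\end{proof}

\begin{proposition}\label{prop:infinity}
For $r\geq3$, the pole of $D_r$ at $u=\infty$ has order at most $r-1$.
\end{proposition}

\begin{proof}
Put $x=1/v$, $\xi=qv$ and $\XX=\QQ[[x,\xi]]\subset\QQ((x))[[q]]$. A monomial $v^mq^n$ with $n\geq0$ lies in $\XX$ if $n\geq m$, and in $x\XX$ if $n>m$. Write $z=xY$, so that $Z=Y/\xi=z/q$.

By \eqref{eq:kappa} and Lemma \ref{lem:dyck}, the coefficient of $Y^k$ in $\kappa$ lies in $\xi^{k-1}\XX$. Moreover, $\kappa\equiv Y(1+x)^2$ modulo $\xi$, and $\kappa\equiv\kappa^0$ modulo $x$. Hence, for $z=\zeta$, the series $Y=v\zeta$ is a unit of $\XX$ with constant term one, and $\kappa^0\equiv1$ modulo $x$.

We repeat the elimination of Theorem \ref{thm:alg} after the rescaling
\[
\tilde L(w,w')=v^{w'-w}L(w,w'),\qquad\tilde\sigma(w)=v^w\sigma(w),\qquad\tilde h(w)=v^wh(w).
\]
The $k$th term of $\tilde L(w,w')$ is $Y^kx^{w+k-w'}$ times a polynomial in $q$ that is divisible by $q^{k-1}$. So $\tilde L$ has entries in $\XX$, and $\tilde L(w,w')\equiv Y\mathbf 1_{w'=w+1}$ modulo $x$. Since $\kappa=1$,
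\[
\tilde\sigma(w')=\sum_{k\geq1}Y^k\sum_{w\geq w'-k}v^{w+w'-k}q^{w'-w-k}\bigl(\kappa_k(w-w')-\mathbf 1_{w\geq1}K_k(w,w')\bigr).
\]
The terms with $w\geq1$ lie in $\XX$ by Lemma \ref{lem:dyck}. In the terms with $w\leq0$, the exponent of $v$ is at most $2w$, and the power of $q$ is at least $k-1$. These terms lie in $x\XX$, except for $(k,w,w')=(1,0,1)$, which is $Y$ modulo $x$.

Apply Lemma \ref{lem:elim} over $\QQ[[x]][[\xi]]$, with $\xi$ in the role of $q$. By uniqueness over $\QQ((x))[[q]]$, the solution is $(\tilde h,v\lambda)$. So these have entries in $\XX$. The element $v\lambda$ is a unit, since it equals $(1+x)^{-2}$ modulo $\xi$. Modulo $x$, with $\tilde h(0)=0$,
\[
\tilde\sigma(w')+\tilde h(w')-Y\tilde h(w'-1)\equiv v\lambda\,\mathbf 1_{w'=1}.
\]
Multiplying by $Y^{-w'}$ and summing over $w'\geq1$ gives $v\lambda/Y\equiv1-\chi$.

The sum $\sum_wv^wL(w,0)$ lies in $\XX$ and equals $\phi$ modulo $x$, while $h(w)L(w,0)=\tilde h(w)\tilde L(w,0)\equiv0$. Therefore \eqref{eq:delta} and Lemma \ref{lem:omega} give $\zeta\delta\in\XX$ and
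\[
\zeta\,\delta\equiv\frac\phi{1-\chi}\equiv1-\theta=1-\frac q\zeta\pmod x .
\]

Finally, since $Y$ is a unit with constant term one, the formal implicit function theorem shows that $V/u$ is a unit of $\QQ[[1/u,qu]]$. Substituting $v=V$, we obtain
\[
zD\in1-\frac qz+\frac1u\,\QQ[[1/u,qu]].
\]
For $r\geq3$, this says that $zD_r$ has a pole of order at most $r-2$ at $u=\infty$. The function $z$ has a simple zero there.
\end{proof}

\subsection{The Baxter--Guttmann Formula}

\begin{theorem}\label{thm:bond}
Consider bond percolation on the directed square lattice. For every $r\geq3$, there are rational numbers $\mathsf A_{r,k}$ and $\mathsf B_{r,j}$ such that \eqref{eq:BG} holds for all $N\geq\max(1,r-3)$. Moreover, $\mathsf A_{2k+1,k}=(-2)^k$.
\end{theorem}

\begin{proof}
Write $D_r=U_0(z)+U_1(z)s$ with $U_0,U_1\in\QQ(z)$. These two terms are the even and odd parts of $D_r$ in $s$. The points $u=1$ and $u=-1$ are branch points over $z=1/4$ and $z=\infty$. The points $u=0$ and $u=\infty$ lie over $z=0$. Propositions \ref{prop:one}, \ref{prop:minus} and \ref{prop:infinity} therefore give the following:
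\begin{itemize}
\item $U_0$ is a Laurent polynomial with exponents at most $\max(0,r-4)$.
\item The only finite poles of $U_1$ are at $1/4$, of order at most $\lfloor(r-1)/2\rfloor$, and at $0$, of order at most $r-1$.
\item $U_1$ grows at most like $z^{r-4}$ at infinity. For $r=3$, this holds because $U_1s$ is bounded there.
\end{itemize}

Let $C(z)=\sum_Nc_Nz^N=(1-s)/(2z)$, and put
\[
G_k=\sum_{N\geq m_k}\binom{N-m_k}kc_{N-m_k}z^N=\frac{z^{m_k+k}}{k!}\,C^{(k)}(z).
\]
The even part of $G_k$ is a multiple of $z^{m_k-1}$. The coefficient of $s$ in $G_k$ has a pole of order exactly $k$ at $1/4$, and it is bounded by a multiple of $|z|^{m_k-1}$ near $0$ and near $\infty$. Since $0\leq m_k\leq r-3$, the $G_k$ with $k\leq\lfloor(r-1)/2\rfloor$ satisfy the three conditions above.

We subtract multiples $\mathsf A_{r,k}G_k$, starting from the largest $k$, to remove the pole at $1/4$. The remaining coefficient of $s$ is a combination of the $2r-4$ powers $z^i$ with $1-r\leq i\leq r-4$. For $N>i$, we have
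\[
[z^N]\,z^is=-2c_{N-i-1}.
\]
The indices $N-i-1$ run from $N-r+3$ to $N+r-2$, as in \eqref{eq:BG}. The remaining even part does not affect the coefficients with $N\geq\max(1,r-3)$.

If $r=2k+1$, then $m_k=0$, and the coefficient of $s^{1-2k}$ in $G_k$ is $-2(-1)^k\binom{1/2}k$. Proposition \ref{prop:one} then gives $\mathsf A_{2k+1,k}=(-2)^k$.
\end{proof}

The values $-2,4,-8,\dots$ agree with the leading coefficients fitted in \cite[Table II]{JG}. They show that the bound on $k$ in \eqref{eq:BG} is attained for every odd $r\geq3$.

\begin{example}
Modulo $q^3$, the histories of Lemma \ref{lem:cancel} give
\[
\pi(0)=(1+v)^2(q+vq^2)+v^3q^2,\qquad\pi(1)=\bigl((1+v)^2-2v^2\bigr)q^2,
\]
and $\pi(w')=0$ for $w'\geq2$. Then $p=-\pi(1)\ee_0$ solves \eqref{eq:n}, and \eqref{eq:deltaeps} becomes
\[
\delta=v+(2v+v^2)q+(3v+4v^2+v^3)q^2+O(q^3).
\]
Together with \eqref{eq:zeta2}, this yields
\[
d_{N,1}=c_N,\qquad d_{N,2}=2c_N-c_{N+1},\qquad d_{N,3}=2c_{N+1}-2(N+1)c_N,
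\]
which are the first three formulas recorded in \cite{JG}.
\end{example}

\section{Conclusions}

We added noise to the signal flow paths of \cite{chin} and determined the form of the weak-noise expansion at every order. Filling the silent set turns the dynamics into a signed walk on widths. At each order, this walk is translation invariant except for the transitions into finitely many widths, so one rational curve describes all the correction terms. For edge noise, an exchange on histories and an identity for Dyck paths give the ranges of summation predicted in \cite{BG,JG}.

Our results concern formal expansions, and they do not determine critical points or critical exponents. Two finer observations in the literature remain unproved here. First, it was noticed in \cite{BG,JG} that \eqref{eq:BG} also holds for $N=r-4$ if one sets $c_{-1}=-1$. Second, Theorem \ref{thm:site} gives neither the range of shifts nor the first valid $N$, both of which were fitted in \cite{JG} for $r\leq6$.

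Similar extrapolation formulas have been guessed for the triangular lattice \cite{JG2} and for low-density series near a wall \cite{wall}. It would be interesting to adapt filling to those problems, and to signal flow graphs with longer delays or with threshold three.

\begin{thebibliography}{99}

\bibitem{BF} C. Banderier and P. Flajolet. Basic analytic combinatorics of directed lattice paths. \textit{Theoret. Comput. Sci.} 281 (2002), 37--80.

\bibitem{BG} R. J. Baxter and A. J. Guttmann. Series expansion of the percolation probability for the directed square lattice. \textit{J. Phys. A} 21 (1988), 3193.

\bibitem{BM} M. Bousquet-M\'elou. Percolation models and animals. \textit{European J. Combin.} 17 (1996), 343--369.

\bibitem{dBKR} N. G. de Bruijn, D. E. Knuth and S. O. Rice. The average height of planted plane trees. In \textit{Graph Theory and Computing}, Academic Press, 1972, 15--22.

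\bibitem{chin} E. Dolores-Cuenca, J. A. Arciniega-Nev\'arez, A. Nguyen, A. Y. Zou, L. Van Popering, N. Crock, G. Erlebacher and J. L. Mendoza-Cortes. Polychrony as chinampas. arXiv:2103.15265.

\bibitem{DK} E. Domany and W. Kinzel. Equivalence of cellular automata to Ising models and directed percolation. \textit{Phys. Rev. Lett.} 53 (1984), 311--314.

\bibitem{Dur} R. Durrett. Oriented percolation in two dimensions. \textit{Ann. Probab.} 12 (1984), 999--1040.

\bibitem{wall} J. W. Essam, A. J. Guttmann, I. Jensen and D. TanlaKishani. Directed percolation near a wall. arXiv:cond-mat/9602052.

\bibitem{IK} N. Inui and M. Katori. Catalan numbers in a series expansion of the directed percolation probability on a square lattice. \textit{J. Phys. A} 29 (1996), 4347.

\bibitem{Izh} E. M. Izhikevich. Polychronization: computation with spikes. \textit{Neural Comput.} 18 (2006), 245--282.

\bibitem{JG} I. Jensen and A. J. Guttmann. Series expansions of the percolation probability for directed square and honeycomb lattices. \textit{J. Phys. A} 28 (1995), 4813. arXiv:cond-mat/9509121, whose numbering we follow.

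\bibitem{JG2} I. Jensen and A. J. Guttmann. Series expansions of the percolation probability on the directed triangular lattice. arXiv:cond-mat/9511084.

\bibitem{ON} R. N. Onody and U. P. C. Neves. Series expansion of the directed percolation probability. \textit{J. Phys. A} 25 (1992), 6609.

\bibitem{Zw} R. Zwanzig. Ensemble method in the theory of irreversibility. \textit{J. Chem. Phys.} 33 (1960), 1338--1341.

\end{thebibliography}

\end{document}
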